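# Approximation Thresholds for Budgeted Bayesian Optimization with Unknown Evaluation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted Bayesian optimization (BO) searches for a large value of a black-box function when evaluations have unknown costs and total spending is capped. Astudillo et al. (2021) proved that two standard policies, expected improvement and expected improvement per unit of cost, have unbounded approximation ratios for this problem. We extend this conclusion to every polynomial-time policy and determine the best achievable ratio. On a domain of $n$ points, a single well-chosen evaluation achieves ratio $n$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy achieves $(1-\varepsilon)n$, even with $e^n$ times the budget. With no complexity assumption, we show that budgeted multi-step expected improvement with $N$ look-ahead steps has worst-case ratio between $n-N$ and $n-N+1$. Finally, suppose that objective values are independent, log-costs have standard deviation at most a constant $\sigma$, and the budget is multiplied by $\exp(\alpha\sigma\sqrt{2\ln n})$ with $0\le\alpha<1$. The best polynomial-time ratio is then $n^{(1-\alpha)^2+o(1)}$, unless NP has randomized quasi-polynomial algorithms.

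## 1 Introduction

In many applications of BO, the cost of an evaluation depends on the point evaluated and is learned only by paying it. Astudillo et al. (2021) formulate this setting as a Markov decision process (MDP) that ends when the budget runs out, and model the objective and the log-cost by Gaussian processes. Their Theorem 1 states that expected improvement (EI) and expected improvement per unit of cost (EI-PUC) can earn an arbitrarily small fraction of the optimal value. In response, they propose budgeted multi-step expected improvement (B-MS-EI).

That theorem leaves room for a simple remedy. It concerns two particular policies, and in its examples tripling the budget pays for the entire domain. One might therefore hope to obtain a bounded ratio from a better acquisition function, deeper look-ahead, or extra budget. We show that the problem resists all three. The obstacle is correlation among the unknown costs, and it is present even when the objective values are independent.

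**Main Contributions.** For a domain of $n$ points, we prove the following.

- The polynomial-time approximation threshold is $(1-o(1))n$, including the leading constant, unless $\mathrm{NP}=\mathrm{RP}$. An exponentially larger budget does not change it (Theorem 1).
- The worst-case ratio of $N$-step B-MS-EI lies in $[n-N,\,n-N+1]$. The lower bound is unconditional and survives any budget multiplier. It also applies to EI and EI-PUC, so it implies the theorem of Astudillo et al. (Theorem 2).
- For independent objective values and bounded log-cost variance, we find the optimal trade-off between extra budget and the exponent of the ratio. A non-adaptive policy attains it (Theorem 3).

Section 2 discusses earlier work. Section 3 gives the model and the first two theorems, Section 4 treats bounded variance, and Section 5 concludes. Complete proofs are in Appendices A–C.

## 2 Related Work

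EI-PUC is due to Snoek et al. (2012), and its cost-cooled variant EI-PUC-CC to Lee et al. (2020). Non-myopic budgeted policies were developed by Lee et al. (2021) and by Astudillo et al. (2021), whose theorem is the result closest to ours. Their examples have known costs and give ratios of order $\sqrt{\ln n}$ for EI and $n/\sqrt{\ln n}$ for EI-PUC.

Positive results are available under independence across points. Xie et al. (2024) introduce the Pandora's box Gittins index (PBGI) and prove that it is optimal for independent points when the budget must hold only in expectation. Related independent problems admit constant-factor approximations or approximation schemes (Dean et al., 2008; Asadpour and Nazerzadeh, 2016; Segev and Singla, 2020).

Correlation is known to make search hard. Chawla et al. (2020) show this for Pandora's box with correlated values. Vu et al. (2026) show that, in a staged version, correlated costs alone make exact search hard and defeat the index policy. Both works charge costs to the objective instead of imposing a budget. Wycoff (2026) proves that maximizing EI over a continuous domain can be NP-hard. That difficulty does not arise here, because our domains are listed explicitly.

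Our lower bounds hide a reward behind points that carry only information. We take this pattern from Golovin and Krause (2011) and Jiang et al. (2017). The former prove nearly linear hardness for adaptive maximization under a non-Gaussian prior, with a bound that decays in proportion to the extra budget. The latter prove an oracle lower bound for active search, where Garnett et al. (2012) had shown that bounded look-ahead can fail. Our priors are explicit and Gaussian, so posterior inference is easy.

We also use linear secret sharing (Benaloh and Leichter, 1988; Karchmer and Wigderson, 1993), the polynomial designs of Nisan and Wigderson (1994), and the threshold argument of Samuel-Cahn (1984). Our reductions start from theorems of Dinur and Safra (2004) and Foster et al. (2015).

## 3 Budgeted Bayesian Optimization with Correlated Unknown Costs

### 3.1 MDP Formulation

We use the model of Astudillo et al. on a finite domain with noiseless observations. Let $\mathbb X$ be the set of $n\ge2$ points outside the initial data, and let $B$ be the remaining budget. Shift the objective so that the best initial value is $0$.

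A policy requests distinct points one at a time, and it may randomize or stop. Requesting $x$ reveals the value $f(x)$ and the cost $c(x)>0$. The request is *completed* if the total cost, including $c(x)$, is at most $B$. The first request that is not completed ends the run. The *gain* is the maximum of $0$ and the values of the completed points. We write $V^\pi(B)$ for the expected gain of $\pi$, and $V^*(B)=\sup_\pi V^\pi(B)$.

Given data $\mathcal D$, let $Q_k(x\mid\mathcal D)$ be the largest expected further gain from at most $k$ requests, the first of which is $x$. Let $V_k(\mathcal D)=\max_xQ_k(x\mid\mathcal D)$. We omit $\mathcal D$ at the initial state. The $N$-step B-MS-EI policy $\pi_N$ always requests an exact maximizer of $Q_N(\cdot\mid\mathcal D)$.

An instance is *Gaussian* if $f$ and $\ln c$ are independent, possibly degenerate, Gaussian vectors. A policy is *efficient* if it is a randomized algorithm whose total running time is polynomial in the length of its input. The input consists of the means, the covariances and the logarithm of the budget, given as rationals. The policy may read binary digits of each observed $f(x)$ and $\ln c(x)$.

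We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $e_0=(2\pi)^{-1/2}$ for the expected positive part of a standard normal variable.

### 3.2 Limits of Efficient Policies

The gain never exceeds $\sum_xf(x)^+\mathbf 1\{c(x)\le B\}$. Hence
$$V^*(B)\le\sum_xQ_1(x)\le n\max_xQ_1(x).\tag{1}$$
For Gaussian instances, $Q_1(x)=\mathbb E[f(x)^+]\,\mathbb P(c(x)\le B)$ has a closed form. Requesting its maximizer and stopping therefore achieves ratio $n$ efficiently, up to an arbitrarily small rounding error. Our main result is that this cannot be improved by any constant factor.

**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every efficient policy $\pi$ and every $\varepsilon\in(0,1)$, each of the following holds on some Gaussian instances with arbitrarily large $n$:*

*(a) $V^*(1)>(1-\varepsilon)\,n\,V^\pi(e^n)$;*

*(b) $V^*(1)>(1-\varepsilon)\sqrt{2\ln n}$ and $V^\pi(e^n)<\varepsilon$.*

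*In these instances the objective values are independent, and each is either standard normal or identically zero.*

On such instances, evaluating the whole domain earns at most $\sqrt{2\ln n}$ in expectation. In (b), the optimal policy collects nearly all of this, while the efficient policy collects nearly nothing.

*Sketch of Proof.* Almost all points are *targets*. A hidden Gaussian vector determines which targets are cheap, and requesting an expensive target ends the run. The log-costs of the remaining points are shares of this vector. They are grouped by the variables of a monotone formula, so that a collection of groups reveals the vector if it satisfies the formula and reveals almost nothing otherwise.

Entering a group carries a small risk of exhausting the budget. A policy must therefore either find a small satisfying set, which is NP-hard, or choose its first target blindly. Appendix A gives the full proof. ∎

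### 3.3 Contrast with Multi-Step Look-Ahead

For the specific policies in the literature, no complexity assumption is needed. Below, PBGI uses mean costs and any fixed positive cost multiplier.

**Theorem 2.** *Let $1\le N<n$.*

*(a) On every instance with $n$ points and integrable objective values, $V^*(B)\le(n-N+1)\,V^{\pi_N}(B)$.*

*(b) For every $A\ge1$ and $\varepsilon\in(0,1)$, there is a Gaussian instance with $n$ points on which*
$$V^*(1)>(n-N-\varepsilon)\,V^\pi(A)$$
*for every $\pi\in\{\pi_1,\dots,\pi_N,\mathrm{EI},\mathrm{EI\text{-}PUC},\mathrm{EI\text{-}PUC\text{-}CC},\mathrm{PBGI}\}$.*

Thus B-MS-EI has a bounded worst-case ratio only if it looks $n-O(1)$ steps ahead.

*Sketch of Proof.* For (a), follow a competing policy for $N-1$ steps and apply (1) to the points that remain. For (b), we use $N$ slightly risky points that together identify the target worth trying, while any $N-1$ of them are almost useless. The payoff arrives at step $N+1$, beyond the planning horizon. See Appendix B. ∎

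## 4 Trading Budget for Approximation

The instances of Theorem 1 have very uncertain costs. We now fix a rational $\sigma>0$ and call a Gaussian instance *$\sigma$-bounded* if its objective values are independent and $\operatorname{Var}\ln c(x)\le\sigma^2$ for all $x$. The costs may still be arbitrarily correlated.

### 4.1 A Non-Adaptive Policy

The policy has budget $AB$, where $A\ge1$, and competes with $V^*(B)$. Let $\hat c_x$ be the median of $c(x)$, and put
$$D=e^{2\sigma\sqrt{\ln n}},\qquad b=\frac B{2D},\qquad \mathrm{EI}_x(\lambda)=\mathbb E\,(f(x)-\lambda)^+.$$
Call $x$ *cheap* if $\hat c_x\le b$. For a level $\lambda\ge0$, sort the cheap points by decreasing $\mathrm{EI}_x(\lambda)/\hat c_x$. Let $S_\lambda$ be the shortest prefix whose medians total at least $b$, or all cheap points if there is no such prefix. Let $I(\lambda)=\sum_{x\in S_\lambda}\mathrm{EI}_x(\lambda)$. Choose $\lambda$ so that
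$$I(\lambda)\ge\lambda\qquad\text{and}\qquad I(2\lambda)\le2\lambda.\tag{2}$$

The policy tosses a fair coin. On heads it requests the maximizer of $\mathrm{EI}_x(0)\,\mathbb P(c(x)\le AB)$. On tails it requests the points of $S_\lambda$.

### 4.2 The Optimal Trade-Off

Fix $\alpha\in[0,1]$. Let $A_n\ge1$ satisfy $\ln A_n=(\alpha+o(1))\,\sigma\sqrt{2\ln n}$, with $\ln A_n$ rational and computable in time polynomial in $n$.

**Theorem 3.** *(a) There is an efficient non-adaptive policy $\pi$ such that, on every $\sigma$-bounded instance,*
$$V^*(B)\le n^{(1-\alpha)^2+o(1)}\,V^\pi(A_nB).$$

*(b) Let $\alpha<1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. For every efficient policy $\pi$ and every $\varepsilon>0$, there are $\sigma$-bounded instances with arbitrarily large $n$ on which*
$$V^*(B)>n^{(1-\alpha)^2-\varepsilon}\,V^\pi(A_nB).$$

Constant and polylogarithmic multipliers have $\alpha=0$. They leave the ratio at $n^{1-o(1)}$, however small the constant $\sigma$ is.

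*Sketch of Proof.* The critical points are those affordable with probability about $1/n$. A well-informed policy can find an affordable one among $n$ of them. A blind policy with the larger budget succeeds with probability $n^{-(1-\alpha)^2+o(1)}$. Appendix C shows that no other points are worse, and that becoming well informed can require solving a hard sparse regression problem. ∎

## 5 Conclusion

With correlated unknown costs, a single evaluation has asymptotically the best worst-case ratio of any efficient policy, unless $\mathrm{NP}=\mathrm{RP}$. Each step of look-ahead improves the ratio by only about one. Extra budget helps when cost uncertainty is bounded, at the rate given by Theorem 3.

Our hard instances rely on specially designed cost covariances, whereas the examples of Astudillo et al. have known costs. We make no claim about stationary kernels in low dimension, where better guarantees may be possible.

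## A Proof of Theorem 1

Sections A.1 and A.2 are also used for Theorem 3. Asymptotic notation refers to $m\to\infty$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $o(m^{-k})$ for every $k$. All estimates are uniform over policies.

### A.1 The Construction

A *lock* is a list of vectors $w_0,w_1,\dots,w_m\in\{-1,0,1\}^m$. A set $S\subseteq[m]$ *opens* the lock if the distance from $w_0$ to $\operatorname{span}\{w_\ell:\ell\in S\}$ is less than $1/m$.

Put $M=m^2$ and $\theta=1/m$, and let $q$ be the smallest prime with $q\ge\ln^3m$. Let $s_i$, $i\in\mathbb F_q^2$, be independent $\mathcal N(0,1/q)$ variables.

**Targets.** The targets are $M$ distinct polynomials $x$ over $\mathbb F_q$ of degree at most $\ln m$. There are enough of these because $q^{\ln m}\ge m^2$. Define
$$Y_x=\sum_{u\in\mathbb F_q}s_{(u,x(u))}.$$
Each $Y_x$ is standard normal. Two distinct targets agree at no more than $\ln m$ arguments, so
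$$0\le\operatorname{Cov}(Y_x,Y_y)\le(\ln m)^{-2}\qquad(x\ne y).\tag{3}$$

**Auxiliary points.** Let $R_i\sim\mathcal N(0,(m^6/q)I_m)$, $i\in\mathbb F_q^2$, be independent of each other and of $s$. Define the *shares*
$$h_{0,i}=s_i+\langle w_0,R_i\rangle,\qquad h_{\ell,i}=\langle w_\ell,R_i\rangle\quad(\ell\in[m]).$$
Add one more index $i=*$, with $h_{\ell,*}=0$ for all $\ell$, so that there are $d=q^2+1$ indices. The domain contains an auxiliary point $(\ell,i)$ for each share. Thus
$$n=M+(m+1)d=(1+o(1))M.$$

If $w_0=\sum_{\ell\in S}\beta_\ell w_\ell$, then
$$s_i=h_{0,i}-\sum_{\ell\in S}\beta_\ell h_{\ell,i}.\tag{4}$$
Every share is centered with variance at most $m^7$. Therefore the event
$$\mathcal H=\{|h_{\ell,i}|\le m^4\text{ for all }\ell,i\}$$
fails with probability at most $2ne^{-m/2}$, which is negligible.

**Objective.** The objective is $0$ at auxiliary points. Its values at the targets are standard normal, independent of each other and of everything else. The costs are specified in each application.

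### A.2 Two Lemmas

For a level $z$, define
$$N_z=|\{y:Y_y\ge z\}|,\qquad F(z)=\max\bigl(\{0\}\cup\{f(y):Y_y\ge z\}\bigr),\qquad J(z)=\max_x\mathbb E\bigl[\mathbf 1\{Y_x\ge z\}F(z)\bigr],$$
where $x$ and $y$ range over targets. The normal hazard rate at $z$ is at most $1+|z|$. Hence
$$\bar\Phi(z+\zeta)=(1+o(1))\,\bar\Phi(z)\qquad\text{whenever }|\zeta|(1+|z|)\to0.\tag{5}$$

**Lemma 1.** *Let $1\le z=O(\sqrt{\ln m})$ and $p=\bar\Phi(z)$. Then:*

*(i) $J(z)\le(1+o(1))\,p\,\min\{e_0(1+Mp),\ \sqrt{2\ln M}\}$;*

*(ii) $\mathbb EF(z)/e_0\ge\mathbb P(N_z\ge1)\ge(1-o(1))\,Mp/(1+Mp)$;*

*(iii) if $p=M^{-o(1)}$, then $\mathbb EF(z)\ge(1-o(1))\sqrt{2\ln M}$.*

*Proof.* Let $x\ne y$ and $\rho=\operatorname{Cov}(Y_x,Y_y)$. The covariance matrix of $(Y_x,Y_y)$ has eigenvalues $1\pm\rho$. Its density is therefore at most $\sqrt{(1+\rho)/(1-\rho)}$ times that of $\mathcal N(0,(1+\rho)I_2)$. By (3) we have $\rho z^2\to0$, so (5) gives
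$$\mathbb P(Y_x\ge z,\,Y_y\ge z)\le(1+o(1))\,\bar\Phi\bigl(z/\sqrt{1+\rho}\bigr)^2=(1+o(1))\,p^2.\tag{6}$$

The first bound in (i) follows from (6) and $F(z)\le\sum_yf(y)^+\mathbf 1\{Y_y\ge z\}$. The second follows from $F(z)\le\max_yf(y)^+$, since this maximum is independent of $Y$ and has mean at most $\sqrt{2\ln(M+1)}$.

The first inequality in (ii) holds by independence of $f$ and $Y$. By (6), $\mathbb EN_z^2\le Mp+(1+o(1))(Mp)^2$. The second inequality then follows from $\mathbb P(N_z\ge1)\ge(\mathbb EN_z)^2/\mathbb EN_z^2$.

In (iii), the same moment bound and Chebyshev's inequality give $N_z\ge Mp/2=M^{1-o(1)}$ with probability $1-o(1)$. The claim follows because the maximum of $k$ independent standard normals has mean $(1+o(1))\sqrt{2\ln k}$. ∎

For a policy $\pi$, let $S^\pi$ be the random set of $\ell\in[m]$ such that $\pi$ completes some point $(\ell,i)$ before requesting any target.

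**Lemma 2.** *Suppose that each $c(\ell,i)$ is a function of $h_{\ell,i}$ and of a random vector $\xi$ independent of $(s,R,f)$. Let $z\ge0$, and suppose that under budget $B'$ a target $x$ can be completed only if $Y_x\ge z+\theta$. Then every policy satisfies*
$$V^\pi(B')\le J(z)+M\,\mathbb P(S^\pi\text{ opens the lock})+\mathrm{negl}.$$

*Proof.* Fix a set $S$ that does not open the lock. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{w_\ell:\ell\in S\}$, and put $w^\perp=w_0-\Pi w_0$. Then $\|w^\perp\|\ge1/m$. Let $\mathcal G_S$ be the $\sigma$-field generated by the policy's random seed, by $\xi$, and by the variables
$$\Pi R_i\qquad\text{and}\qquad s_i+\langle w^\perp,R_i\rangle\qquad(i\in\mathbb F_q^2).$$
All costs $c(\ell,i)$ with $\ell\in S\cup\{0\}$ are $\mathcal G_S$-measurable.

The noise $\langle w^\perp,R_i\rangle$ is independent of $\Pi R_i$. Its variance is the same for every $i$ and is at least $m^4\operatorname{Var}s_i$. Gaussian conditioning in each coordinate of $s$ therefore gives
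$$Y=\mu^S+\sqrt\kappa\,Y',\qquad 1-m^{-4}\le\kappa\le1.$$
Here $\mu^S$ is $\mathcal G_S$-measurable with $\mu^S_x\sim\mathcal N(0,1-\kappa)$, and $(Y',f)$ is a copy of $(Y,f)$ independent of $\mathcal G_S$.

Let $\Gamma_S=\{\max_x\mu^S_x\le\theta\}$. The probability that $\Gamma_S$ fails for some non-opening $S$ is at most $2^mMe^{-m^2/2}$, which is negligible.

Let $U_{S,x}$ be the event that $S^\pi=S$ and that $x$ is the first target requested. This event belongs to $\mathcal G_S$. Indeed, it can be decided by running $\pi$ until the run ends or $\pi$ requests something other than a point $(\ell,i)$ with $\ell\in S\cup\{0\}$.

On $U_{S,x}\cap\Gamma_S$, every completed target $y$ has $\sqrt\kappa\,Y'_y\ge z$, and hence $Y'_y\ge z$. Moreover, the gain is zero unless $x$ is completed. The gain is thus at most
$$\mathbf 1\{Y'_x\ge z\}\max\bigl(\{0\}\cup\{f(y):Y'_y\ge z\}\bigr).$$
This variable is independent of $\mathcal G_S$ and has mean at most $J(z)$. The events $U_{S,x}$ are disjoint, so the events $U_{S,x}\cap\Gamma_S$ together contribute at most $J(z)$.

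Any other run with positive gain lies in the event that $S^\pi$ opens the lock or some $\Gamma_S$ fails. That event is independent of $f$. On it we bound the gain by $\sum_yf(y)^+$, which has mean at most $M$. ∎

### A.3 The Reduction

A set of variables *satisfies* a monotone formula if setting exactly those variables to true makes the formula true.

**Fact 1** (Dinur and Safra, 2004). *Given a formula with binary AND and OR gates and $m$ leaves, and an integer $1\le K\le m$, it is NP-hard to distinguish between the following cases:*

- *Yes: some satisfying set has at most $K$ variables.*
- *No: every satisfying set has more than $K\ln^3m$ variables.*

They prove the larger gap $2^{(\log m)^{1-o(1)}}$ at depth three. Conversion to a binary formula increases the size only polynomially.

**Step 1: the lock.** We use the standard span program for a formula. Label the root by the first basis vector $w_0$ of $\mathbb R^m$. An OR gate passes its label to both children. An AND gate $g$ with label $v$ takes a new basis vector $b_g$, and labels its first child $v-b_g$ and its second child $b_g$. Let $w_\ell$ be the label of leaf $\ell$, and let $a(\ell)$ be its variable. For a set $T$ of variables, put $S(T)=\{\ell:a(\ell)\in T\}$.

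By induction from the leaves, the label of every node that is true under $T$ lies in $\operatorname{span}\{w_\ell:\ell\in S(T)\}$. So if $T$ is satisfying, this span contains $w_0$.

Suppose $T$ is not satisfying. We construct $y\in\{0,1\}^m$ from the root down, starting with $\langle y,w_0\rangle=1$. We maintain that each label has inner product $0$ or $1$ with $y$, and that the value $1$ occurs only at false nodes. OR gates preserve this property. At an AND gate $g$, set $\langle y,b_g\rangle=1$ if the gate's inner product is $1$ and its second child is false, and set it to $0$ otherwise. This also preserves the property.

The resulting $y$ is orthogonal to $w_\ell$ for all $\ell\in S(T)$. So $w_0$ is at distance at least $1/\|y\|\ge m^{-1/2}$ from their span. Consequently, *if $S$ opens the lock, then $\{a(\ell):\ell\in S\}$ is satisfying.*

**Step 2: the costs.** We may assume that $\varepsilon$ is rational. Put $\eta=\varepsilon/2$. Take $p=\eta/M$ for part (a) and $p=1/\ln m$ for part (b). Compute multiples $t$ and $\tau$ of $\theta$ that lie within $\theta$ of $\bar\Phi^{-1}(p)$ and $\bar\Phi^{-1}(1/(K\ln m))$, respectively. Both are $O(\sqrt{\ln m})$. By (5), shifts of size $O(\theta)$ change their tail probabilities by a factor $1+o(1)$.

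Give each variable $a$ an independent standard normal $\xi_a$. With $L=3m^5$, define
$$\begin{aligned}
\ln c(x)&=L(t-Y_x)&&\text{for targets }x,\\
\ln c(\ell,i)&=L(\xi_{a(\ell)}-\tau)+h_{\ell,i}&&\text{for }\ell\in[m],\\
\ln c(0,i)&=-L\theta+h_{0,i}.
\end{aligned}$$
This is a Gaussian instance with rational parameters, computable in polynomial time. Since $L\theta=3m^4$ and $n\le m^4$, it has the following properties.

- A target costs at most $1/n$ if $Y_x\ge t+\theta$, and more than $e^n$ if $Y_x<t-\theta$.
- On $\mathcal H$, a point $(\ell,i)$ with $\ell\ge1$ costs at most $1/n$ if $\xi_{a(\ell)}\le\tau-\theta$, and more than $e^n$ if $\xi_{a(\ell)}\ge\tau+\theta$.
- On $\mathcal H$, every point $(0,i)$ costs at most $1/n$.

**Step 3: the optimal value in the Yes case.** Let $T$ be a satisfying set with $|T|\le K$. Request all points $(\ell,i)$ with $\ell\in S(T)\cup\{0\}$. Recover the shares as $h_{\ell,i}=\ln c(\ell,i)-\ln c(\ell,*)$, and recover $s$ by (4). Then request every target with $Y_x\ge t+\theta$.

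The event that $\xi_a\le\tau-\theta$ for all $a\in T$ is independent of $(s,f)$. Its probability is at least $1-K\bar\Phi(\tau-\theta)=1-o(1)$. On its intersection with $\mathcal H$, every request costs at most $1/n$, so all requests are completed under budget $1$. Since $\mathcal H$ is independent of $f$,
$$V^*(1)\ge(1-o(1))\,\mathbb EF(t+\theta)-M\,\mathbb P(\mathcal H^c).\tag{7}$$

**Step 4: an arbitrary policy with budget $e^n$.** Let $T^\pi=\{a(\ell):\ell\in S^\pi\}$. On $\mathcal H$, every $a\in T^\pi$ has $\xi_a<\tau+\theta$. When $\pi$ first requests a point belonging to a variable $a$, the value $\xi_a$ is still standard normal given the history. Applying this to successive new variables gives
$$\mathbb P\bigl(\mathcal H,\ |T^\pi|>K\ln^3m\bigr)\le\Phi(\tau+\theta)^{K\ln^3m}\le e^{-(1-o(1))\ln^2m}=\mathrm{negl}.$$
Let $\mathcal W$ be the event that $T^\pi$ is satisfying and has at most $K\ln^3m$ elements. Step 1 and Lemma 2 yield
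$$V^\pi(e^n)\le J(t-2\theta)+M\,\mathbb P(\mathcal W)+\mathrm{negl}.\tag{8}$$

**Step 5: a good policy finds a small satisfying set.** Consider the Yes case. For part (a), Lemma 1 and (7) give
$$V^*(1)\ge(1-o(1))\frac{e_0\eta}{1+\eta},\qquad J(t-2\theta)\le(1+o(1))\frac{e_0\eta(1+\eta)}M.$$
Suppose that $V^*(1)\le(1-\varepsilon)nV^\pi(e^n)$. Since $(1-\varepsilon)(1+\eta)^2<1$, the value $V^\pi(e^n)$ exceeds $J(t-2\theta)$ by $\Omega(1/M)$. By (8), $\mathbb P(\mathcal W)=\Omega(M^{-2})$.

For part (b), the same results give
$$V^*(1)\ge(1-o(1))\sqrt{2\ln n},\qquad J(t-2\theta)=O(1/\sqrt{\ln m}).$$
If $V^\pi(e^n)\ge\varepsilon$, then (8) gives $\mathbb P(\mathcal W)=\Omega(1/M)$.

So if either part of the theorem fails for an efficient $\pi$, then $\mathbb P(\mathcal W)=\Omega(M^{-2})$ on all sufficiently large Yes inputs.

**Step 6: simulation.** Simulate $M^3$ independent runs of this policy. Ignore the budget, and stop each run at its first target request or at the policy's time bound. Accept if, at any moment of any run, the variables touched so far in that run form a satisfying set of size at most $K\ln^3m$. A run in which $\mathcal W$ occurs leads to acceptance.

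The simulation takes polynomial time. Each simulated observation is either a rational constant or a Gaussian of variance at least $1/\operatorname{poly}(m)$, and the policy reads only polynomially many of its digits. Sampling the underlying normals to polynomially many further digits reproduces all the digits read, except with negligible probability.

This algorithm never accepts a No input, and it accepts a Yes input with probability $1-o(1)$. Inputs with bounded $m$ are solved directly. By Fact 1, $\mathrm{NP}=\mathrm{RP}$, a contradiction. ∎

## B Proof of Theorem 2

**Part (a).** All value functions are taken to be zero once a run has ended. We first show that $V^{\pi_N}(\mathcal D)\ge V_N(\mathcal D)$, by induction on the number of unevaluated points. If $\pi_N$ requests $x$ and reaches the state $\mathcal D'$, then
$$V^{\pi_N}(\mathcal D)\ge Q_1(x\mid\mathcal D)+\mathbb EV_N(\mathcal D')\ge Q_1(x\mid\mathcal D)+\mathbb EV_{N-1}(\mathcal D')=V_N(\mathcal D).$$

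Now take any policy $\pi$. Let $g$ be its expected gain from the first $N-1$ requests, and let $\mathcal D''$ be the resulting state. If the run has not ended, $n-N+1$ points remain. Applying (1) at $\mathcal D''$ gives
$$V^\pi\le g+(n-N+1)\,\mathbb EV_1(\mathcal D'').$$
Following $\pi$ for $N-1$ steps and then maximizing $Q_1$ shows that $V_N\ge g+\mathbb EV_1(\mathcal D'')$. Hence $V^\pi\le(n-N+1)V_N\le(n-N+1)V^{\pi_N}$.

**Part (b).** The instance has $M=n-N$ targets $x=1,\dots,M$ and $N$ auxiliary points $a_1,\dots,a_N$. Target values are independent standard normals, and auxiliary values equal a constant $-C\le0$.

Let $s,W_1,\dots,W_M,Z_1,\dots,Z_N$ be further independent standard normals. Put
$$\bar Z=\frac1N\sum_jZ_j,\qquad\rho_x=\frac x{M+1},\qquad Y_x=\rho_xs+\sqrt{1-\rho_x^2}\,W_x,$$
and define
$$\ln c(x)=t^2(t-Y_x),\qquad\ln c(a_j)=-\tau+Z_j-\bar Z+\delta s.$$
We choose $\tau$, $t$, $\delta>0$ and $C$ in this order. Fix $\tau$ so that $\Sigma=\sum_je^{-\tau+Z_j-\bar Z}$ is less than $1/2$ with probability at least $1-\varepsilon/(2M)$. Write $p=\bar\Phi(t)$. By (5), for every fixed $u>0$,
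$$\mathbb P(c(x)\le u)=\bar\Phi(t-t^{-2}\ln u)=(1+o(1))\,p\qquad(t\to\infty).$$

*Policies that start with a target.* If the first request is the target $x$, the gain under budget $A$ is at most
$$\sum_yf(y)^+\,\mathbf 1\{c(x)\le A,\ c(y)\le A\}.$$
For a target $y\ne x$, the event in the indicator implies $Y_x+Y_y\ge2t-o(1)$. This has probability $o(p)$, because $\operatorname{Var}(Y_x+Y_y)=2+2\rho_x\rho_y<4$. So every such policy has value at most $(1+o(1))e_0p$, uniformly in $\delta$ and $C$.

*The optimal value.* Request all auxiliary points. Their log-costs sum to $N(\delta s-\tau)$, which reveals $s$. Then request the target $\hat x$ for which $\rho_{\hat x}$ is closest to $s/t$.

The variable $s-\rho_xY_x$ is independent of $Y_x$ and has variance at most $1$. Conditionally on $c(x)\le1/2$, we have $Y_x/t\to1$ in probability. Hence $s/t\to\rho_x$, and $\hat x=x$ with conditional probability $1-o(1)$.

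As $\delta\downarrow0$, the total auxiliary cost converges almost surely to $\Sigma$, which is independent of $(s,W,f)$. By Fatou's lemma,
$$\liminf_{\delta\downarrow0}V^*(1)\ge\Bigl(1-\frac\varepsilon{2M}\Bigr)e_0\sum_x\mathbb P\bigl(\hat x=x,\ c(x)\le\tfrac12\bigr)=\Bigl(M-\frac\varepsilon2-o(1)\Bigr)e_0p.$$
Fix $t$ large. For all small $\delta>0$, the claimed inequality then holds for every policy that starts with a target. It remains to show that each listed policy does so.

*The myopic policies.* EI, EI-PUC and EI-PUC-CC vanish at auxiliary points and are positive at targets. The same is true of $Q_1$. The PBGI index of a point $x$ is the solution $g$ of $\mathbb E(f(x)-g)^+=\lambda\,\mathbb Ec(x)$, where $\lambda$ is the cost multiplier. It is below $-C$ at auxiliary points, while at targets it is finite and independent of $C$. So PBGI starts with a target once $C$ is large.

*The look-ahead policies.* Let $2\le k\le N$. Let $T_k>0$ be the optimal value under budget $A$ using at most $k$ requests, all of them targets. It does not depend on $\delta$, and some target $x$ has $Q_k(x)\ge T_k$.

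At $\delta=0$, the auxiliary costs are independent of the targets. Conditioning on these costs gives
$$Q_k(a_j)\le\mathbb P(c(a_j)\le A)\,T_k<T_k.\tag{9}$$
The last inequality is strict because $Z_j-\bar Z$ has positive variance.

We claim that (9) remains strict for small $\delta>0$. For every proper subset $S\subset[N]$, the vector $(Z_j-\bar Z)_{j\in S}$ has nonsingular covariance. The joint law of the target costs and $(c(a_j))_{j\in S}$ therefore converges in total variation, as $\delta\downarrow0$, to its law at $\delta=0$.

Split the gain of a $k$-step policy according to the set $S$ of auxiliary points it requests. The term for $S=[N]$ is zero, because no request is left for a target. Every other term, averaged over $f$ and the seed, is a function of the costs just listed with values in $[0,M]$. Thus the values of all $k$-step policies converge uniformly to their values at $\delta=0$.

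It follows that $Q_k(a_j)<T_k$ for all $j$ and $k$ once $\delta$ is small, and so $\pi_k$ starts with a target. ∎

## C Proof of Theorem 3

**Part (a).** We analyze the policy $\pi$ of Section 4.1.

*Choice of level.* If $I(0)=0$, then $\lambda=0$ satisfies (2). Otherwise $I(\lambda)\ge\lambda$ for all small $\lambda>0$, and $I(\lambda)\le\lambda$ for all large $\lambda$. Bisection over integers $j$ then finds $\lambda=2^j$ satisfying (2). Only a sign change is needed, so $I$ need not be monotone.

*Value of the policy.* Let $Q=\max_x\mathrm{EI}_x(0)\,\mathbb P(c(x)\le AB)$. This is the value on heads.

For tails, let $P$ be the probability that some value in $S_\lambda$ exceeds $\lambda$. By independence of the objective values,
$$\mathbb E\max_{x\in S_\lambda}f(x)^+\ge\lambda P+\sum_{x\in S_\lambda}\mathrm{EI}_x(\lambda)\,\mathbb P\bigl(f(y)\le\lambda\text{ for all }y\in S_\lambda\setminus\{x\}\bigr)\ge\lambda P+(1-P)I(\lambda)\ge\lambda.$$
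Each of the events $\{c(x)>D\hat c_x\}$ and $\{c(x)<\hat c_x/D\}$ has probability at most $\bar\Phi(2\sqrt{\ln n})\le1/(2n^2)$. The medians in $S_\lambda$ total at most $2b=B/D$. So all of $S_\lambda$ is completed with probability at least $1/2$, independently of $f$. Therefore
$$V^\pi(AB)\ge Q/2+\lambda/4.\tag{10}$$

*A competing policy.* Take any policy with budget $B$, and let $y_x$ be the probability that it completes $x$. Whether it completes $x$ is determined by its seed, the costs, and the values at other points. This event is therefore independent of $f(x)$.

The completed points with $c(x)\ge\hat c_x/D$ have medians totalling at most $DB=2D^2b$. The expected number of points with $c(x)<\hat c_x/D$ is at most $1$. With $C=2D^2+2$, it follows that
$$\sum_xy_x\min\{\hat c_x/b,\,1\}\le C-1.\tag{11}$$

*Its gain from cheap points.* Every cheap point outside $S_{2\lambda}$ has $\mathrm{EI}_x(2\lambda)/\hat c_x\le I(2\lambda)/b$, by the definition of the prefix. By (11) and (2), the expected gain from cheap points is at most
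$$2\lambda+\sum_{x\text{ cheap}}y_x\,\mathrm{EI}_x(2\lambda)\le2\lambda+C\,I(2\lambda)\le2(C+1)\lambda.$$

*Its gain from other points.* Define
$$g(p)=\Phi\bigl(\Phi^{-1}(p)+\Delta\bigr),\qquad\Delta=\frac{\ln A}\sigma,\qquad\psi=g(1/n).$$
The function $g$ is increasing, with $g(0)=0$ and $g(1)=1$. It is concave because $g'(p)=\exp(-\Delta\Phi^{-1}(p)-\Delta^2/2)$ is nonincreasing. Let $p_x=\mathbb P(c(x)\le B)$, so that $y_x\le p_x$. The variance bound gives $\mathbb P(c(x)\le AB)\ge g(p_x)$. There are two cases.

- If $p_x\le1/n$, concavity gives $g(p_x)\ge np_x\psi$, so $y_x\mathrm{EI}_x(0)\le Q/(n\psi)$. These points contribute at most $Q/\psi$ in total.
- If $p_x>1/n$, then $\mathrm{EI}_x(0)\le Q/\psi$. By (11), the non-cheap points of this kind contribute at most $(C-1)Q/\psi$.

Adding the contributions and using (10), we obtain
$$V^*(B)\le2(C+1)\lambda+\frac{CQ}\psi\le\frac{8(C+1)}\psi\,V^\pi(AB).$$
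Here $C=n^{o(1)}$. For $A=A_n$,
$$\psi=\Phi\bigl(-(1-\alpha+o(1))\sqrt{2\ln n}\bigr)=n^{-(1-\alpha)^2+o(1)}.$$

*Running time.* The policy uses only prior quantities, all given by explicit expressions in $\exp$ and $\Phi$. The logarithms of the nonzero ones can be computed to any fixed additive accuracy in polynomial time. The bisection ranges over integers with polynomially many bits. Making the comparisons to this accuracy, with $b$ reduced by a constant factor, changes only the absolute constant in the ratio.

**Part (b).** We use the following result.

**Fact 2** (Foster et al., 2015, Proposition 6). *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial-time algorithm, given an integer $K$ and $0/1$ vectors $w_1,\dots,w_m$ of dimension at most $m$, distinguishes between the following cases:*

- *Yes: the all-ones vector $w_0$ is a sum of at most $K$ of the vectors.*
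- *No: every real linear combination within distance $1$ of $w_0$ uses more than $K\exp((\ln m)^{2/3})$ of the vectors.*

Their statement has dimension polynomial in $m$ and gap $2^{\Omega((\log m)^{1-\delta})}$ for any fixed $\delta\in(0,1)$. Taking $\delta=1/4$ and appending zero vectors gives the form above.

Pad the vectors with zero coordinates to obtain a lock, and apply the construction of Section A.1. Let $t$ be a multiple of $\theta$ within $\theta$ of $\bar\Phi^{-1}(1/M)$. Let $\beta$ be an integer with $1\le\beta-\ln((K+1)d)\le3$. Set $B=e$ and
$$\ln c(x)=\sigma(t-Y_x),\qquad\ln c(\ell,i)=-\beta+\min\{\sigma,1\}\,m^{-4}h_{\ell,i}.$$
The instance is $\sigma$-bounded. On $\mathcal H$, every auxiliary cost lies between $e^{-4}/((K+1)d)$ and $1/((K+1)d)$.

*The optimal value in the Yes case.* By (4), a policy can recover $s$ from at most $(K+1)d$ auxiliary points. On $\mathcal H$ these cost at most $1$ in total. The policy then requests one target with $Y_x\ge t$, if there is one, at cost at most $1$. Lemma 1(ii) gives
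$$V^*(B)\ge e_0/2-o(1).$$

*An arbitrary policy with budget $A_nB$.* On $\mathcal H$, the policy completes at most $e^5A_n(K+1)d=K\exp(O(\sqrt{\ln m}))$ auxiliary points. So $|S^\pi|\le K\exp((\ln m)^{2/3})$ on $\mathcal H$ for large $m$. A target can be completed only if $Y_x\ge z+\theta$, where
$$z=t-\frac{1+\ln A_n}\sigma-\theta=(1-\alpha+o(1))\sqrt{2\ln n}.$$
Let $\mathcal W$ be the event that $S^\pi$ opens the lock and has at most $K\exp((\ln m)^{2/3})$ elements. Lemmas 1(i) and 2 give
$$V^\pi(A_nB)\le n^{-(1-\alpha)^2+o(1)}+M\,\mathbb P(\mathcal W)+\mathrm{negl}.$$

Suppose an efficient $\pi$ had $V^*(B)\le n^{(1-\alpha)^2-\varepsilon}V^\pi(A_nB)$ on all sufficiently large $\sigma$-bounded instances. Then $\mathbb P(\mathcal W)=\Omega(M^{-2})$ in the Yes case.

Simulate $M^3$ runs as in Step 6 of Section A.3. Accept if, in some run, the indices $\ell\ge1$ touched so far ever form a set of size at most $K\exp((\ln m)^{2/3})$ that opens the lock. This test uses only rational linear algebra. The algorithm accepts Yes inputs with probability $1-o(1)$ and never accepts No inputs, contradicting Fact 2. ∎
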